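# Hitting Times Decide Last-Iterate Convergence in Decentralized Constrained Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the primal-dual methods of Zeng, Doan and Romberg for constrained multi-task reinforcement learning (RL), each agent checks its own constraint on its own copy of the policy. The copies disagree, and the existing analysis counts this as an error. We show that the disagreement can make the iterates converge, although the centralized method is unstable at every step size once a constraint binds.

Let $H$ be the mean time that the random walk of the mixing matrix needs to reach an agent whose constraint binds. Let $\tau$ be the age of the constraint information in the policy update, which is $1$ in the original method. If $H>\tau$, then on every nondegenerate instance all local policies converge to the optimum at rate $O(1/k)$ under suitable step sizes. If $H<\tau$, the method is unstable on some instance, and on every nondegenerate instance with one binding constraint. With slow enough mixing, the unmodified single-trajectory actor-critic method has a $\delta$-optimal last iterate after $\widetilde O(\delta^{-6})$ samples.

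## 1 Introduction

Constrained multi-task RL looks for one policy that does well on average over $N$ tasks while keeping each task's return inside a prescribed interval. Zeng, Doan and Romberg (2024) introduced this problem with a decentralized natural policy gradient method (MT-PDNPG) and an actor-critic version (MT-PDNAC). Each task belongs to one agent. The agents average their policy parameters over a network and keep their Lagrange multipliers private.

The known guarantees concern averages over time. Such averages say little about the policy an agent holds when training stops, since primal-dual iterates tend to circle the solution. The network appears in these guarantees only as a cost that grows as mixing slows down.

One feature of the methods suggests a second role for the network. When an agent raises its multiplier, its own policy responds before the network average does, and it is this policy that the agent uses to test its constraint. We therefore ask:

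*Do the local policies themselves converge, and which property of the network decides this?*

The answer is a mean hitting time. It measures how many rounds the constrained agents run ahead of the network average, and this lead has to exceed the lag of the algorithm.

### 1.1 Main Contribution

Our first result is global last-iterate convergence of MT-PDNPG when $H>\tau$ (Theorem 1). Constant step sizes give linear convergence to a point near the optimum. Decreasing policy steps give exact convergence at rate $O(1/k)$. The total constraint violation over $K$ rounds is then $O(\log K)$, with no cancellation between rounds, compared with the $O(\sqrt K)$ bound of Zeng et al. (2024). No regularization or optimistic step is added.

Second, the threshold is sharp (Theorem 2). For example, under exact averaging on the complete graph, the original method converges if fewer than half of the tasks bind, and can be unstable if more than half do.

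Third, we prove last-iterate convergence for the sample-based MT-PDNAC (Theorem 3). On any connected graph, a choice of mixing weights and step sizes gives a $\delta$-optimal final policy at every agent after $\widetilde O(\delta^{-6})$ samples, with high probability. This exponent was previously available for this method only on time average. We know of no earlier last-iterate guarantee for the decentralized constrained multi-task problem.

All three results need a nondegeneracy condition, which holds generically, and a policy step that is small relative to the dual step. Their constants depend on the instance.

### 1.2 Related Work

**Constrained Markov Decision Processes.** Ding et al. (2020) proved an averaged $O(K^{-1/2})$ rate for the centralized primal-dual natural policy gradient method. Last-iterate results change the algorithm, typically by optimism or regularization (Moskovitz et al., 2023; Ding et al., 2023; Müller et al., 2024; Lu et al., 2026). Ding et al. (2023) obtain a linear rate with instance-dependent constants for an optimistic method. Lu et al. (2026) obtain $\widetilde O(\delta^{-3.5})$ gradient evaluations for a regularized primal-dual method without coverage assumptions. These methods are centralized, and we do not claim to improve on them in that setting. Stooke et al. (2020) damp oscillations by adding feedback terms to the multiplier update.

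**Decentralized Optimization.** Lu et al. (2021) and Fan et al. (2026) give stationarity guarantees for other decentralized constrained RL models. Ren et al. (2025) prove exponential stability of a distributed primal-dual method by separating fast consensus from slow centralized dynamics. In our problem the centralized dynamics are unstable. Yuan et al. (2016) interpret decentralized gradient descent as descent on a penalized objective, with a bias proportional to the step size. The same kind of bias appears here.

**Dynamics of Min-Max Problems.** Bailey and Piliouras (2018) showed that multiplicative weights move away from interior equilibria, and Proposition 1 adapts their argument. The closest work in mechanism is that of Wang and Chizat (2023). They show by eigenvalue perturbation that curvature in a few directions generically gives local convergence. Damping by diffusive coupling is also classical for oscillators (Aronson et al., 1990). Our convergence result is global for a nonconvex problem, allows active projections and boundary optima, and identifies the threshold with a graph quantity. The cross terms in our Lyapunov function borrow from hypocoercivity (Villani, 2009) and from the conserved energy of alternating descent-ascent (Bailey et al., 2020).

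## 2 Constrained Multi-Task Formulation

The tasks share a finite state space $\mathcal S$, a finite action space $\mathcal A$, a kernel $P$, a discount $\gamma\in(0,1)$ and an initial distribution $\rho$ with full support. Task $i\in[N]$ has rewards $r_i(s,a)\in[0,1]$. We write $Q_i^\pi$ and $A_i^\pi$ for its action-value and advantage functions, and $V_i(\pi)$ for its return from $\rho$. Given $\ell_i<u_i$, the problem is

$$\max_\pi\ \frac1N\sum_{i=1}^N V_i(\pi)\quad\text{subject to}\quad \ell_i\le V_i(\pi)\le u_i\ \text{ for all } i. \tag{1}$$

Let $x^\pi(s)=\sum_t\gamma^t\Pr(s_t=s)$ and $x^\pi(s,a)=x^\pi(s)\pi(a|s)$. Problem (1) is a linear program in $x^\pi$ (Altman, 1999).

Collect the slacks $V_i(\pi)-\ell_i$ and $u_i-V_i(\pi)$ in $g(\pi)\in\mathbb R^{2N}$, and their multipliers in $y=(\lambda,\nu)\in[0,B]^{2N}$. The Lagrangian gives task $i$ the weight

$$w_i(y)=1/N+\lambda_i-\nu_i .$$

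**Assumption 1 (Nondegeneracy).** There are a feasible policy $\pi^\star$, with support $\mathcal F\subseteq\mathcal S\times\mathcal A$, and $y^\star\in[0,B)^{2N}$ with the following properties.

(a) An entry of $y^\star$ is positive exactly when the same entry of $g(\pi^\star)$ is zero.

(b) $\sum_i w_i(y^\star)A_i^{\pi^\star}(s,a)\le0$, with equality exactly on $\mathcal F$.

(c) Let $\mathcal I$ be the set of tasks with a binding bound. Put $\sigma_i=1$ if the lower bound binds and $\sigma_i=-1$ if the upper bound does. Then $|\mathcal F|=|\mathcal S|+|\mathcal I|$, and the following Gram matrix is nonsingular:

$$G_{ij}=\sigma_i\sigma_j\sum_{s,a}x^{\pi^\star}(s,a)A_i^{\pi^\star}(s,a)A_j^{\pi^\star}(s,a),\qquad i,j\in\mathcal I .$$

Conditions (a) and (b) are strict complementarity, and they imply that $\pi^\star$ solves (1). The objective of (1) lies in the span of its constraints, so genericity needs a short argument.

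**Lemma 1.** Fix $P,\gamma,\rho$. For almost every $(r,\ell,u)$ such that (1) is feasible with value below $\frac1N\sum_iu_i$, Assumption 1 holds for all large $B$, and $\mathcal I\ne[N]$.

## 3 Preliminary – Centralized Computation Setting

For $f\in\mathbb R^{\mathcal S\times\mathcal A}$, define the policy $\pi\oplus f$ by $(\pi\oplus f)(a|s)\propto\pi(a|s)e^{f(s,a)}$. The centralized method starts from the uniform policy and $y^0=0$, and iterates

$$\pi^{k+1}=\pi^k\oplus\alpha\sum_iw_i(y^k)Q_i^{\pi^k},\qquad y^{k+1}=\Pi_{[0,B]}\big(y^k-\eta g(\pi^k)\big). \tag{2}$$

We call an equilibrium *unstable* if the recursion, linearized there along a locally invariant set on which it is smooth, has an exponentially growing solution. Such an equilibrium is not Lyapunov stable.

**Proposition 1.** Let Assumption 1 hold with $\mathcal I\neq\emptyset$. For all $\alpha,\eta>0$, the equilibrium $(\pi^\star,y^\star)$ of (2) is unstable. If, in addition, $\pi^\star$ has full support and every policy satisfies the nonbinding bounds, then $\pi^k$ does not converge to $\pi^\star$.

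## 4 Last-Iterate Convergence Under Decentralized Computation

Let $J=\mathbf 1\mathbf 1^\top/N$. Norms are Euclidean or spectral unless marked otherwise.

**Assumption 2.** The mixing matrix $W$ is symmetric and stochastic, and $\|W-J\|<1$.

**Definition 1.** Let $t_j$ be the expected number of steps that the Markov chain $W$ takes to reach $\mathcal I$ from $j$, with $t_j=0$ on $\mathcal I$. The *mean hitting time* is $H=\frac1N\sum_jt_j$. We set $H=\infty$ if $\mathcal I=\emptyset$.

Agent $i$ holds logits $\theta_i^k$, their softmax policy $\pi_i^k$, and an estimate $\widehat Q_i^k$ of $Q_i^{\pi_i^k}$. Put $\widehat V_i^k=\sum_{s,a}\rho(s)\pi_i^k(a|s)\widehat Q_i^k(s,a)$, and let $\widehat g^k$ have entries $\widehat V_i^k-\ell_i$ and $u_i-\widehat V_i^k$. Starting from $\theta_i^0=0$ and $y^k=0$ for $k\le0$, the agents iterate

$$y^{k+1}=\Pi_{[0,B]}\big(y^k-\eta\,\widehat g^k\big),\qquad \theta_i^{k+1}=\sum_jW_{ij}\theta_j^k+\alpha\,w_i(y^{k+1-\tau})\,\widehat Q_i^k. \tag{3}$$

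The integer $\tau\ge0$ is the *lag*. The case $\tau=1$ is the update in Algorithms 3 and 4 of Zeng et al. (2024). The case $\tau=0$ alternates the two updates, and $\tau>1$ models delayed constraint evaluations.

Hitting times enter through the pseudoinverse $Z=(I-W)^+$. The next lemma is a form of a classical extremal principle (Aldous and Fill, 2002).

**Lemma 2.** Let $\mathcal I\ne\emptyset$. There is a probability vector $\psi$ with support exactly $\mathcal I$ such that $\psi^\top Z\psi=H/N$. For real $\tau'$, the principal submatrix of $Z-\tau'J$ on $\mathcal I$ is positive definite if and only if $H>\tau'$.

### 4.1 Deterministic Gradient Setting

Here $\widehat Q_i^k=Q_i^{\pi_i^k}$. For small $\alpha$, and whatever the value of $H$, the local policies and multipliers have an equilibrium $(\pi_1^\circ,\dots,\pi_N^\circ,y^\circ)$ within $O(\alpha)$ of the optimum (Lemma 3). At this equilibrium, every agent satisfies its own bounds.

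**Theorem 1.** Let Assumptions 1 and 2 hold, and suppose $H>\tau$. There are $c,C>0$, depending only on the instance, $B$, $W$ and $\tau$, such that the following holds for $0<\eta\le c$, every agent $i$ and every $k$.

(a) With a constant policy step $0<\alpha\le c\eta$,

$$\|\pi_i^k-\pi_i^\circ\|^2+\frac\alpha\eta\|y^k-y^\circ\|^2\le Ce^{-c\alpha\eta k},\qquad \|\pi_i^\circ-\pi^\star\|\le C\alpha .$$

(b) With policy steps $\alpha_k=\alpha_0/(1+c_0\alpha_0\eta k)$, where $0<\alpha_0\le c\eta$ and $0<c_0\le c$,

$$\|\pi_i^k-\pi^\star\|\le\frac{C}{1+c_0\alpha_0\eta k}.$$

Returns are Lipschitz in the policy. Part (b) therefore bounds the optimality gap and all $2N$ constraint violations of each $\pi_i^k$ by $O(1/k)$.

**Remark 1.** Zeng et al. (2024) display their violation bounds with the positive part inside the time average. Their proof ends with a bound for the policy whose occupancy measure is the time average, which lets oscillations cancel. We do not use those bounds.

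**Theorem 2.** Let Assumption 2 hold, and let $\emptyset\ne\mathcal I\ne[N]$ have $H<\tau$. There is a one-state instance satisfying Assumption 1, with binding set $\mathcal I$, whose equilibrium is unstable whenever $\eta$ and $\alpha/\eta$ are small enough. If $|\mathcal I|=1$, this holds for every instance satisfying Assumption 1 with that binding set.

To see where the threshold comes from, displace the binding multipliers by $v$. Agent $i$ then shifts its logits, relative to the average, by about $\alpha\sum_jZ_{ij}\sigma_jv_jQ_j^{\pi^\star}$. The measured slacks change by about $\alpha(G\odot Z)v$, where $\odot$ is the entrywise product on $\mathcal I\times\mathcal I$. This acts as friction on $v$. The lag acts against it with strength $\alpha\tau G/N$. The net friction is

$$\alpha\,G\odot(Z-\tau J).$$

By Lemma 2 and the Schur product theorem, this matrix is positive definite when $H>\tau$. The main work is to turn this local picture into a global inequality.

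### 4.2 Sample-Based Setting

In MT-PDNAC, agent $i$ follows a single trajectory. It observes $s_i^{k+1}\sim P(\cdot|s_i^k,a_i^k)$ and draws $a_i^{k+1}$ from $\widehat\pi_i^k=(1-\epsilon)\pi_i^k+\epsilon/|\mathcal A|$. Starting from $\widehat Q_i^0=0$, it updates one entry of its critic per round:

$$\widehat Q_i^{k+1}(s_i^k,a_i^k)=(1-\beta)\widehat Q_i^k(s_i^k,a_i^k)+\beta\big(r_i(s_i^k,a_i^k)+\gamma\widehat Q_i^k(s_i^{k+1},a_i^{k+1})\big). \tag{4}$$

**Assumption 3.** There are $t_0$ and $\mu_0>0$ such that, under every policy, all $t_0$-step state transition probabilities are at least $\mu_0$.

This follows from the uniform ergodicity and the lower bound on stationary distributions used by Zeng et al. (2024).

The critic trails the policy by many rounds. To compensate, we use the mixing matrix $W_\kappa=(1-\kappa)I+\kappa W$. It has the same communication links as $W$, and its mean hitting time is $H/\kappa$.

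**Theorem 3.** Let Assumptions 1–3 hold with $\mathcal I\ne[N]$, and fix a small enough $\eta>0$. There are $c,C>0$ such that the following holds for $0<\delta\le c$ and $\delta'\in(0,1)$. Put

$$\iota=\log\frac1{\delta\delta'},\qquad \kappa=\frac{\delta^5}{\iota^2},\qquad \beta=\frac{\delta^3}{\iota},\qquad \epsilon=\delta^{3/2}.$$

Run (3) and (4) with $\tau=1$, mixing matrix $W_\kappa$, policy step $\kappa\delta$ and dual step $\kappa\eta$. After $K=\lceil C\iota^3\delta^{-6}\rceil$ samples per agent, $\max_i\|\pi_i^K-\pi^\star\|=O(\delta)$ with probability at least $1-\delta'$.

## 5 Illustrative Examples

**Three agents.** Take one state, two actions, $\gamma=1/2$, $r_1=(1,0)$ and $r_2=r_3=(0,1)$. Let $\ell_1=1$ and $B=1$, and make the other bounds vacuous. Then $\pi^\star$ is uniform and $\lambda_1^\star=1/3$. By Proposition 1, the centralized policies fail to converge to $\pi^\star$ for all constant step sizes.

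With $W=J$ we have $H=2$, so Theorem 1 applies with $\tau=1$. Let $\vartheta_1^k$ be the difference of the two logits of agent 1, and $\bar\vartheta^k$ the network average of these differences. Then (3) gives

$$\vartheta_1^k=\bar\vartheta^k+2(\bar\vartheta^k-\bar\vartheta^{k-1})+2\alpha/3 .$$

Up to a fixed offset, agent 1 tests its constraint on the average extrapolated $H=2$ rounds ahead. Chambolle and Pock (2011) insert an extrapolation of this type by design.

**Networks.** For $W=J$, $H=N/|\mathcal I|-1$. Every positive semidefinite $W$ has at least this value, since $Z\succeq I-J$ and $\|\psi\|^2\ge1/|\mathcal I|$. On such networks the original method converges whenever fewer than half of the tasks bind. A ring with weight $1/4$ on each neighbor and one binding task has $H=(N^2-1)/3$, so it tolerates a quadratic lag.

**Weights that work for every binding set.** For $j\notin\mathcal I$ we have $t_j\ge1/(1-W_{jj})$, with equality if $\mathcal I=[N]\setminus\{j\}$. So for $\tau=1$, Theorem 1 covers every $\mathcal I\ne[N]$ if each agent puts total weight less than $1/N$ on its neighbors. If some agent puts more than $1/N$, Theorem 2 gives an unstable instance. For $\tau=0$, every $W$ satisfying Assumption 2 works.

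## 6 Conclusion

Disagreement between agents damps the oscillations of primal-dual policy optimization. In the small-step regime studied here, the mean hitting time of the binding agents is the threshold for the lag that the network can absorb on all nondegenerate instances. We have not settled the boundary case $H=\tau$ or degenerate instances. We also do not claim that the exponent in Theorem 3 is optimal.

## A Additional Notations

To treat both settings together, we run (3) with mixing matrix $W_\kappa$ and steps $\kappa\alpha$ and $\kappa\eta$, where $\kappa\in(0,1]$. The symbols $Z$ and $H$ still refer to $W$. The constants $c,C$ and those in $O(\cdot)$ may change between lines. They do not depend on $k,\alpha,\eta$ or $\kappa$. Throughout, $\eta$ and $\alpha/\eta$ are small.

Write $x^\star,Q_i^\star,A_i^\star$ for quantities at $\pi^\star$. The subscript $\mathcal B$ selects the binding coordinates of a vector in $\mathbb R^{2N}$, which we index by $\mathcal I$. The matrices $W,J,Z$ act on the agent index of stacked arrays. For $v\in\mathbb R^{\mathcal I}$, let $\phi(v)_i=\sigma_iv_iQ_i^\star$ for $i\in\mathcal I$, and $\phi(v)_i=0$ otherwise.

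Put $\langle p,f\rangle_\pi=\sum_{s,a}x^\pi(s)p(s,a)f(s,a)$. The performance difference lemma (Kakade and Langford, 2002) reads

$$V_i(\pi)-V_i(\pi')=\langle\pi-\pi',Q_i^{\pi'}\rangle_\pi=\langle\pi-\pi',Q_i^{\pi}\rangle_{\pi'}. \tag{5}$$

Let $\bar\theta^k$ be the average of the logits and $\bar\pi^k$ its softmax. Define

$$\bar\alpha=\frac\alpha N,\qquad e_i^k=\frac{\theta_i^k-\bar\theta^k}{\alpha},\qquad f_i^k=w_i(y^{k+1-\tau})\widehat Q_i^k,\qquad F^k=\sum_if_i^k .$$

Then

$$\pi_i^k=\bar\pi^k\oplus\alpha e_i^k,\qquad \bar\pi^{k+1}=\bar\pi^k\oplus\kappa\bar\alpha F^k,\qquad e^{k+1}=W_\kappa e^k+\kappa(I-J)f^k. \tag{6}$$

These equations also make sense when $\bar\pi^k$ has zero entries.

In both settings the entries of $\widehat Q_i^k$ lie in $[0,1/(1-\gamma)]$, so $\|f^k\|\le\bar f$ for a constant $\bar f$. Set $R=2\bar f/(1-\|W-J\|)$. Since $e^k$ sums to zero over agents,

$$\|e^k\|\le R\quad\text{implies}\quad\|e^{k+1}\|\le(1-c\kappa)R. \tag{7}$$

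Thus $\bar\pi^k$, $e^k$, $f^k$ and $y^k$ stay in fixed compact sets. The maps $\pi\mapsto Q_i^\pi,x^\pi$ and $(\pi,f)\mapsto\pi\oplus f$ are smooth on neighborhoods of these sets, so all Taylor estimates below are uniform.

**Lemma 3.** For small $\alpha\ge0$ there is $(\pi^\circ,y^\circ,e^\circ)$, smooth in $\alpha$, with $(\pi^\circ,y^\circ)=(\pi^\star,y^\star)$ at $\alpha=0$ and with the following properties. Put $\pi_i^\circ=\pi^\circ\oplus\alpha e_i^\circ$, $f_i^\circ=w_i(y^\circ)Q_i^{\pi_i^\circ}$ and $F^\circ=\sum_if_i^\circ$. Let $g^\circ$ collect each agent's slacks at its own policy $\pi_i^\circ$.

(a) The support of $\pi^\circ$ is $\mathcal F$, and $e^\circ=Zf^\circ$.

(b) At each state, $F^\circ$ is constant over actions in $\mathcal F$ and smaller by at least $c$ at other actions.

(c) On binding coordinates, $g^\circ=0$ and $c\le y^\circ\le B-c$. On the others, $g^\circ\ge c$ and $y^\circ=0$.

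(d) Every policy $\pi$ satisfies $\|\pi-\pi^\circ\|\le C\big(\|g_{\mathcal B}(\pi)-g_{\mathcal B}(\pi^\circ)\|+\sum_{(s,a)\notin\mathcal F}\pi(a|s)\big)$.

Since $(I-W)Z=I-J$, parts (a)–(c) show that this point is an equilibrium of the exact-gradient recursion for all $\kappa$, $\eta$ and $\tau$. We measure deviations from it by

$$p^k=\bar\pi^k-\pi^\circ,\qquad q^k=\sum_{(s,a)\notin\mathcal F}\bar\pi^k(a|s),\qquad h^k=g(\bar\pi^k)-g(\pi^\circ),$$

$$v^k=(y^k-y^\circ)_{\mathcal B},\qquad \zeta^k=e^k-e^\circ-Z\phi(v^k).$$

Let $z^k$ be the nonbinding part of $y^k$. The symbol $\Delta$ is the forward difference in $k$.

The function $\Gamma_i(t,\pi,f)=(V_i(\pi\oplus tf)-V_i(\pi))/t$ is smooth. By (5), $\Gamma_i(0,\pi,f)=\sum_{s,a}x^\pi A_i^\pi f$. For $0\le t\le\alpha$ and bounded $f,f'$, it follows that

$$\Gamma_i(t,\pi,f)-\Gamma_i(t,\pi^\circ,f')=\sum_{s,a}x^\star A_i^\star(f-f')+O\big(\|\pi-\pi^\circ\|+\alpha\|f-f'\|\big). \tag{8}$$

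We also use the identity $\sigma_i\sigma_j\sum_{s,a}x^\star A_i^\star Q_j^\star=G_{ij}$.

## B Proof of Theorems

### B.1 Proof of Theorem 1

Fix $\kappa_0\in(0,1]$ and $\varsigma\in(0,1/2]$ with $\kappa_0\tau+\varsigma<H$. Define

$$\Psi(\pi)=\sum_sx^{\pi^\circ}(s)\,\mathrm{KL}\big(\pi^\circ(\cdot|s)\,\|\,\pi(\cdot|s)\big),\qquad X_k=\kappa\sum_{j=0}^{\tau-1}\langle h^k,y^{k-j}-y^\circ\rangle,\qquad Y_k=\langle v^k,h^k_{\mathcal B}\rangle,$$

$$\mathcal E_k=\frac{\Psi(\bar\pi^k)}{\bar\alpha}+\frac{\|y^k-y^\circ\|^2}{2\eta}+X_k+\Big(\varsigma-\frac\kappa2\Big)Y_k,$$

$$m_k=\|\zeta^k\|^2+C_0\kappa\sum_{j=1}^\tau(\tau+1-j)\|\Delta y^{k-j}\|^2,\qquad \Lambda_k=\alpha\,\mathcal E_k+C_1\alpha^2m_k .$$

The next one-step estimate also drives the proof of Theorem 3.

**Proposition 2.** The constants $C_0,C_1,\bar\Lambda\ge1$ can be chosen so that the following holds for $\kappa\le\kappa_0$, $\eta\le c$ and $\alpha\le c\eta$, at any state with $\|e^k\|\le R$.

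(a) $\Lambda_k$ is within constant factors of $\Psi(\bar\pi^k)+\frac\alpha\eta\|y^k-y^\circ\|^2+\alpha^2m_k$, and $\|\pi_i^k-\pi_i^\circ\|^2\le C\Lambda_k$. If $\|\bar\theta^k\|_\infty\le1$, then $\Lambda_k\le\bar\Lambda$.

(b) If $\Lambda_k\le\bar\Lambda$ and $\max_i\|\widehat Q_i^k-Q_i^{\pi_i^k}\|_\infty\le\xi\le1$, then

$$\Lambda_{k+1}\le(1-c\kappa\alpha\eta)\Lambda_k+C\kappa\xi^2 .$$

Take $\kappa=\kappa_0=1$ and $\xi=0$. Induction and Lemma 3 give part (a) of the theorem.

For part (b), regard $\Lambda$ as a function of $\alpha$, with the logits and the history of multipliers held fixed. Suppose $\|e\|\le R$ and $\bar\pi\ge c$ on $\mathcal F$. Differentiating the explicit powers of $\alpha$ contributes $O(\Lambda/\alpha)$. The equilibrium has a bounded derivative, $\partial_\alpha\zeta=O(1/\alpha)$, and the rows of $\partial_\alpha\pi^\circ$ sum to zero. The remaining contributions are therefore

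$$O\Big(\Psi+\|p\|+\frac\alpha\eta\|y-y^\circ\|+\alpha\sqrt m\Big)=O(\Lambda+\sqrt\Lambda).$$

Hence $\varrho=\Lambda/\alpha^2$ satisfies $|\partial_\alpha\varrho|\le C(\varrho+1)/\alpha$.

Let $\varrho_k$ be this ratio at time $k$ with parameter $\alpha_k$. We show by induction that $\varrho_k\le\bar\Lambda/\alpha_0^2$, which holds for $k=0$. The hypothesis gives $\Lambda_k\le\bar\Lambda$, so Proposition 2(b) applies. The new value of $\Psi$ is then bounded, which gives $\bar\pi^{k+1}\ge c$ on $\mathcal F$.

Now lower the parameter from $\alpha_k$ to $\alpha_{k+1}$. Their ratio is $1+c_0\eta\alpha_k$, so (7) keeps $\|e\|\le R$. Integrating the derivative bound gives

$$\varrho_{k+1}\le(1-c\eta\alpha_k)\varrho_k+Cc_0\eta\alpha_k(\varrho_k+1).$$

This closes the induction when $2Cc_0\le c$. Thus $\sqrt{\Lambda_k}\le C\alpha_k/\alpha_0$. The equilibrium with parameter $\alpha_k$ is within $C\alpha_k$ of $\pi^\star$, which proves (b). ∎

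### B.2 Proof of Theorem 2

Take $\kappa=1$ and put $D=G\odot(Z-\tau J)$. We first prove instability when $G$ has a simple eigenvalue $\chi$ whose unit eigenvector $\hat v$ satisfies $\hat v^\top D\hat v<0$.

Restrict to states where $\bar\pi$ has support $\mathcal F$ and the nonbinding multipliers vanish. This set is locally invariant, and the recursion is smooth on it. By Lemma 3(d), $h=h_{\mathcal B}$ is a local coordinate for $\bar\pi$, with a uniformly bounded inverse.

Every policy supported on $\mathcal F$ is optimal for the reward $\sum_iw_i(y^\star)r_i$. So at $\alpha=0$, the function $\sum_iw_i(y^\circ)Q_i^{\bar\pi\oplus\alpha e_i}$ does not depend on $(\bar\pi,e)$. Its derivative in these variables is therefore $O(\alpha)$.

Put $\tilde e=e-e^\circ$ and $(\mathcal C\tilde e)_i=\sigma_i\sum_{s,a}x^\star A_i^\star\tilde e_i$, so that $\mathcal CZ\phi=G\odot Z$. With $k'=k+1-\tau$, equations (6) and (8) give the linearization

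$$\begin{aligned}
\Delta h^k&=\bar\alpha\big[(G+O(\alpha))v^{k'}+O(\alpha)h^k+O(\alpha)\tilde e^k\big],\\
\Delta v^k&=-\eta\big[(I+O(\alpha))h^k+\alpha(\mathcal C+O(\alpha))\tilde e^k\big],\\
\tilde e^{k+1}&=(W-J+O(\alpha))\tilde e^k+((I-J)\phi+O(\alpha))v^{k'}+O(1)h^k .
\end{aligned}$$

Here each $O(\cdot)$ is a linear map that does not depend on $k$.

Let $\omega=\sqrt{\bar\alpha\eta}$. As $\eta$ and $\alpha/\eta$ tend to zero, $\omega\to0$ and $\alpha=o(\omega)$. We look for solutions proportional to $\mu^k$, where $\mu=e^{\omega s}$ and $s$ is near $\mathrm i\sqrt\chi$. The third and first equations give

$$\tilde e=(Z\phi+O(\omega))v+O(1)h,\qquad h=\frac{\bar\alpha}{\mu-1}\big(\mu^{1-\tau}G+O(\alpha)\big)v .$$

Substitute these into the second equation and multiply by $(\mu-1)/(\mu\omega^2)$. Since $(\mu-1)^2/\mu=\omega^2s^2+O(\omega^4)$, we obtain $M(s)v=0$ for the holomorphic matrix

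$$M(s)=s^2I+G+N\omega sD+O(\alpha+\omega^2).$$

Put $s=\mathrm i\sqrt\chi+\omega t$. In an orthonormal eigenbasis of $G$, divide the row belonging to $\hat v$ by $\omega$. Locally uniformly in $t$,

$$\omega^{-1}\det M\ \longrightarrow\ \mathrm i\sqrt\chi\,\big(2t+N\hat v^\top D\hat v\big)\prod_{\chi'}(\chi'-\chi),$$

where $\chi'$ runs over the other eigenvalues of $G$. By Hurwitz's theorem, $\det M$ has a zero with $t$ near $-N\hat v^\top D\hat v/2>0$. There $|\mu|=e^{\omega^2\operatorname{Re}t}>1$, so the equilibrium is unstable.

If $|\mathcal I|=1$, Lemma 2 gives $D=G(H-\tau)/N<0$, which proves the last claim of the theorem.

For general $\mathcal I$, let $b$ be the entrywise square root of $\psi$ on $\mathcal I$, and put $G'=bb^\top+t'I$ with $t'>0$. The vector $b$ spans the top eigenspace of $G'$, and

$$b^\top\big(G'\odot(Z-\tau J)\big)b=\frac{H-\tau}N+O(t')<0$$

for small $t'$. It remains to realize a multiple of $G'$ as $G$.

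Take one state and $|\mathcal I|+1$ actions. Choose zero-sum vectors $A_i$, $i\in\mathcal I$, whose Gram matrix is a small multiple of $G'$. Set

$$r_i=\tfrac12+A_i\quad(i\in\mathcal I),\qquad r_j=\tfrac12-\frac{1+NB/2}{N-|\mathcal I|}\sum_{i\in\mathcal I}A_i\quad(j\notin\mathcal I).$$

Let $\ell_i=1/(2-2\gamma)$ on $\mathcal I$, and make all other bounds strictly vacuous. Assumption 1 holds for the uniform policy, with $\lambda_i^\star=B/2$ on $\mathcal I$ and all other multipliers zero. The matrix $G$ is a positive multiple of $G'$. ∎

### B.3 Proof of Theorem 3

**Proposition 3.** Let Assumption 3 hold, with $\kappa\alpha\le c$ and $\beta,\epsilon\in(0,1]$. Put $\iota_K=\log(3K/\delta')$ and $L=\lceil C\iota_K/(\beta\epsilon)\rceil$. With probability at least $1-\delta'$, for all $i$ and all $k\le K$,

$$\|\widehat Q_i^k-Q_i^{\pi_i^k}\|_\infty=O\big(\gamma^{\lfloor k/L\rfloor}+K^{-1}+\epsilon+\sqrt{\beta\iota_K}+L\kappa\alpha\big).$$

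Since $\mathcal I\ne[N]$, we have $H>0$ and can choose $\kappa_0+\varsigma<H$. From here on, constants may depend on the fixed $\eta$.

Take $\alpha=\delta$. Then $\iota_K=O(\iota)$ and $L=O(\iota^2\delta^{-9/2})$. On the event of Proposition 3, the critic error is at most $\xi=O(\delta^{3/2})$ from time $k_0=L\lceil C\log(1/\delta)\rceil$ onward.

For small $\delta$ we have $\kappa\le\kappa_0$, $k_0\le K/2$ and

$$\|\bar\theta^{k_0}\|_\infty\le C\kappa\alpha k_0=O\big(\delta^{3/2}\log(1/\delta)\big)\le1 .$$

Hence $\Lambda_{k_0}\le\bar\Lambda$. Because $\xi^2/(\alpha\eta)=O(\delta^2)$, Proposition 2(b) preserves this bound. Iterating it gives

$$\Lambda_K\le\bar\Lambda e^{-c\kappa\alpha\eta K/2}+O(\delta^2)=O(\delta^2).$$

Proposition 2(a) and $\|\pi_i^\circ-\pi^\star\|=O(\delta)$ complete the proof. ∎

## C Proof of Propositions

### C.1 Proof of Proposition 1

Here the step sizes are arbitrary, and deviations are measured from $(\pi^\star,y^\star)$. Restrict to policies with support $\mathcal F$ and to $z=0$. On this set $\sum_iw_i(y^\star)Q_i^\pi$ does not depend on $\pi$. The linearization of (2) is thus $\Delta h_{\mathcal B}=\alpha Gv$ and $\Delta v=-\eta h_{\mathcal B}$. Its eigenvalues are $1\pm\mathrm i\sqrt{\alpha\eta\chi}$, with $\chi$ an eigenvalue of $G$. All have modulus greater than one.

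Under the additional hypotheses, $z^k=0$ for all $k$, and $\sum_iw_i(y^\star)A_i^\pi=0$ for all $\pi$. Put $E_k=\Psi(\pi^k)/\alpha+\|v^k\|^2/(2\eta)$. Jensen's inequality and (5) give $\Delta\Psi/\alpha\ge\langle v^k,h_{\mathcal B}^k\rangle$. If no binding multiplier is clipped, then $\Delta\|v^k\|^2/(2\eta)\ge-\langle v^k,h_{\mathcal B}^k\rangle$, and so $E_{k+1}\ge E_k$.

At time zero, and after each clipping, some binding multiplier equals $0$ or $B$, so $\|v\|\ge c$. Hence $\inf_kE_k>0$.

If $\pi^k\to\pi^\star$, the policy update forces $\sum_i\sigma_iv_i^kA_i^{\pi^k}\to0$. Since $G$ is nonsingular, $v^k\to0$. Then $E_k\to0$, a contradiction. ∎

### C.2 Proof of Proposition 2

We drop the superscript $k$ where possible. Put $k'=k+1-\tau$ and $d=\Delta v/\kappa$, so that $\|d\|\le C\eta$. Define

$$U_1=\|p\|+\|z^{k+1}\|+\|d\|+\|\Delta y^k\|,\qquad U_2=\sum_{j=1}^\tau\|\Delta y^{k-j}\|,$$

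$$U=U_1+U_2+\|\zeta\|,\qquad T=\|v\|+U,\qquad \mathsf E=\alpha TU+\alpha^2T^2+\alpha q+\xi T+\xi^2 .$$

The quantities $U$, $T$ and $q$ are bounded. We do not assume that they are small.

**Expansions.** For $k'\le j\le k+1$, the vector $y^j-y^\circ$ equals $v$, padded with zeros, up to $O(U_1+U_2)$. Also $\|e-e^\circ\|\le CT$, so $\|\pi_i-\pi_i^\circ\|\le C(\|p\|+\alpha T)$. Since $Q_i^{\pi_i^\circ}=Q_i^\star+O(\alpha)$,

$$f-f^\circ=\phi(v)+O(U_1+U_2+\alpha T+\xi). \tag{9}$$

Lemma 3(b) gives $\Gamma_i(\kappa\bar\alpha,\pi^\circ,F^\circ)=0$. Applying (8) to $F$ and $F^\circ$ yields

$$\Delta h=\kappa\bar\alpha\,O(T+\xi),\qquad \Delta h_{\mathcal B}=\kappa\bar\alpha\big(Gv+O(U+\alpha T+\xi)\big). \tag{10}$$

Applying (8) to $e_i$ and $e_i^\circ$, with $t=\alpha$, yields

$$\widehat g=g^\circ+h+O(\alpha T+\xi),\qquad \widehat g_{\mathcal B}=h_{\mathcal B}+\alpha(G\odot Z)v+O(\alpha U+\alpha^2T+\xi). \tag{11}$$

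**The policy term.** Taylor's formula for the log-partition function gives

$$\frac{\Delta\Psi}{\kappa\bar\alpha}=\langle p,F\rangle_{\pi^\circ}+\frac{\kappa\bar\alpha}2\sum_sx^{\pi^\circ}(s)\operatorname{Var}_{\tilde\pi(\cdot|s)}F(s,\cdot),$$

where $\tilde\pi=(1+O(\alpha))\bar\pi$ entrywise.

Let $S=\sum_iw_i(y^{k'})(Q_i^{\pi_i}-Q_i^{\bar\pi})$, and let $S^\circ$ be its equilibrium value. The function $S/\alpha$ is smooth in $(\alpha,\bar\pi,e,y^{k'})$, so $S^\circ=O(\alpha)$ and $S-S^\circ=O(\alpha T)$. Using both forms of (5),

$$\langle p,F\rangle_{\pi^\circ}=\langle y^{k'}-y^\circ,h\rangle+\langle p,F^\circ\rangle_{\bar\pi}+\big[\langle p,S\rangle_{\pi^\circ}-\langle p,S^\circ\rangle_{\bar\pi}\big]+O(\xi\|p\|).$$

The bracket is $O(\alpha T\|p\|)$. Lemma 3(b) and $x^{\bar\pi}(s)\ge\rho(s)$ give $\langle p,F^\circ\rangle_{\bar\pi}\le-cq$.

Write each variance as $\frac12\sum_{a,a'}\tilde\pi(a|s)\tilde\pi(a'|s)(F(s,a)-F(s,a'))^2$. Pairs with an action outside $\mathcal F$ contribute $O(q)$. In the other pairs $F^\circ$ cancels, and the weights differ from those of $\pi^\star$ by $O(\|p\|+\alpha)$. By (9), the weighted sum of variances is

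$$v^\top Gv+O(q+TU+\alpha T^2+\xi T+\xi^2).$$

Therefore

$$\frac{\Delta\Psi}{\kappa\bar\alpha}\le\langle y^{k'}-y^\circ,h\rangle-cq+\frac{\kappa\bar\alpha}2v^\top Gv+C\mathsf E. \tag{12}$$

**The multiplier term.** Write $\Delta y=-\kappa\eta(\widehat g-n)$, where the bounded vector $n$ accounts for the projection. An entry of $n$ is positive only if that entry of $y^{k+1}$ is $0$, and negative only if it is $B$. Lemma 3(c) gives

$$\langle y^{k+1}-y^\circ,n\rangle\le-c\|n_{\mathcal B}\|,\qquad \langle y^{k+1}-y^\circ,g^\circ\rangle\ge c\|z^{k+1}\| .$$

Combine these with (11) and the identity $\Delta\|y-y^\circ\|^2=2\langle y^{k+1}-y^\circ,\Delta y\rangle-\|\Delta y\|^2$. This gives

$$\frac{\Delta\|y-y^\circ\|^2}{2\kappa\eta}\le-\langle y^{k+1}-y^\circ,h\rangle-c\|z^{k+1}\|-c\|n_{\mathcal B}\|-\frac{\|\Delta y\|^2}{2\kappa\eta}-\alpha v^\top(G\odot Z)v+C\mathsf E. \tag{13}$$

**The cross terms.** Telescoping the sum in $X$ and using (10) gives

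$$\frac{\Delta X}\kappa=\langle h,y^{k+1}-y^{k'}\rangle+\kappa\tau\bar\alpha\,v^\top Gv+O(\mathsf E). \tag{14}$$

By (11) and the definition of $n$,

$$h_{\mathcal B}=-d/\eta+n_{\mathcal B}+O(\alpha T+\xi). \tag{15}$$

Since $\Delta Y=\kappa\langle d,h_{\mathcal B}\rangle+\langle v^{k+1},\Delta h_{\mathcal B}\rangle$, equations (10) and (15) give

$$\frac{\Delta Y}\kappa=-\frac{\|d\|^2}\eta+\bar\alpha\,v^\top Gv+O(\eta\|n_{\mathcal B}\|+\mathsf E). \tag{16}$$

**Summation.** Add (12), (13), (14) and $\varsigma-\kappa/2$ times (16). The inner products with $h$ cancel. The quadratic terms in $v$ sum to

$$-\alpha\,v^\top\big[G\odot\big(Z-(\kappa\tau+\varsigma)J\big)\big]v\le-c\alpha\|v\|^2 .$$

This uses Lemma 2, the bound $\kappa\tau+\varsigma\le\kappa_0\tau+\varsigma<H$, and the fact that an entrywise product of positive definite matrices is positive definite.

The squared increments sum to $-\varsigma\|d\|^2/\eta-\|\Delta z\|^2/(2\kappa\eta)$. For small $\eta$, the term $O(\eta\|n_{\mathcal B}\|)$ is absorbed by $-c\|n_{\mathcal B}\|$. Hence

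$$\frac{\Delta\mathcal E}\kappa\le-c\Big(q+\|z^{k+1}\|+\|n_{\mathcal B}\|+\frac{\|d\|^2+\|\Delta y\|^2}\eta+\alpha\|v\|^2\Big)+C\mathsf E .$$

Lemma 3(d) and (15) give $\eta\|p\|^2\le C(\|d\|^2/\eta+\|n_{\mathcal B}\|+q+\mathsf E)$. So the negative terms also control $\eta U_1^2$.

For any fixed $t\in(0,1)$, Young's inequality gives

$$\mathsf E\le(2t+\alpha)\alpha T^2+\alpha q+\frac{\alpha U^2+2\xi^2/\alpha}t .$$

Choose $t$ small, and then $\alpha/\eta$ small. We obtain

$$\frac{\Delta\mathcal E}\kappa\le-c\big(q+\eta U_1^2+\alpha\|v\|^2\big)+C\alpha\big(\|\zeta\|^2+U_2^2\big)+\frac{C\xi^2}\alpha. \tag{17}$$

**The memory term.** From (6) and $W_\kappa Z=Z-\kappa(I-J)$,

$$\zeta^{k+1}=W_\kappa\zeta+\kappa(I-J)\big(f-f^\circ-\phi(v)\big)-\kappa Z\phi(d).$$

The array $\zeta$ sums to zero over agents. So (9) gives

$$\|\zeta^{k+1}\|\le(1-c\kappa)\|\zeta\|+C\kappa(U_1+U_2+\alpha\|v\|+\xi).$$

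Square this using convexity. The second summand of $m_k$ has increment $C_0\kappa\big(\tau\|\Delta y^k\|^2-\sum_{j=1}^\tau\|\Delta y^{k-j}\|^2\big)$. For large $C_0$ it follows that

$$\frac{\Delta m}\kappa\le-c\big(\|\zeta\|^2+U_2^2\big)+C\big(U_1^2+\alpha^2\|v\|^2+\xi^2\big).$$

Add $C_1\alpha$ times this to (17), with $C_1$ large and then $\alpha/\eta$ small. The result is

$$\Delta\Lambda\le-c\kappa\alpha\big(q+\eta U_1^2+\alpha T^2\big)+C\kappa\xi^2. \tag{18}$$

**Comparison.** Pinsker's inequality gives $\Psi(\bar\pi)\ge c\|p\|^2$. The cross terms satisfy

$$|X|+|Y|\le C\|p\|\big(\|y-y^\circ\|+\sqrt m\big)\le C\big(\sqrt{\alpha\eta}+C_1^{-1/2}\big)\Big(\frac{\|p\|^2}\alpha+\frac{\|y-y^\circ\|^2}\eta+C_1\alpha m\Big).$$

For large $C_1$ and small steps, this proves the equivalence in (a). The bound $\|\pi_i-\pi_i^\circ\|\le C(\|p\|+\alpha\|\zeta\|+\alpha\|v\|)$ gives the second claim. The third holds because $m$ and $y$ are bounded, and $\Psi(\bar\pi)$ is bounded when $\|\bar\theta\|_\infty\le1$.

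If $\Lambda\le\bar\Lambda$, then $\Psi(\bar\pi)\le C$, so $\bar\pi\ge c$ on $\mathcal F$. Bounding KL by the chi-square divergence gives $\Psi(\bar\pi)\le C(\|p\|^2+q)$. Since $\|y-y^\circ\|^2+m\le CT^2$, we have $\eta\Lambda\le C(q+\eta U_1^2+\alpha T^2)$. Substituting into (18) proves (b). ∎

### C.3 Proof of Proposition 3

We argue coordinatewise, as in analyses of asynchronous Q-learning (Even-Dar and Mansour, 2003). Fix an agent and drop its index. By (6) and (7), its policy changes by $O(\kappa\alpha)$ per round on every sample path.

Condition on the history at time $k$. Couple the next $t_0+1$ transitions with those under the frozen policy $\widehat\pi^k$. By Assumption 3, each pair $(s,a)$ occurs at time $k+t_0+1$ with conditional probability at least $(\mu_0-C\kappa\alpha)\epsilon/|\mathcal A|\ge c\epsilon$. Binomial domination, Chernoff's bound and a union bound now apply. With probability at least $1-\delta'/2$, every agent visits every pair at least $c\epsilon L$ times in every window of length $L$ before time $K$.

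The target in (4) equals $(r+\gamma P^{\widehat\pi^k}\widehat Q^k)(s^k,a^k)$ plus a bounded martingale difference. Here $P^{\widehat\pi^k}$ is the transition matrix on state-action pairs. For a fixed pair, let $M_l$ be this difference at its $l$-th visit, or zero if that visit does not occur before time $K$. Visit times are stopping times, so the $M_l$ are again martingale differences.

Azuma's inequality and a union bound give, with probability at least $1-\delta'/2$,

$$\Big|\sum_{l=j}^{j'}\beta(1-\beta)^{j'-l}M_l\Big|\le C\sqrt{\beta\iota_K}$$

for all agents, all pairs and all $j\le j'\le K$.

Let $E_k=\|\widehat Q^k-Q^{\pi^k}\|_\infty$. For $k-L\le t<k$, the Bellman equation for $\pi^t$ gives

$$\|r+\gamma P^{\widehat\pi^t}\widehat Q^t-Q^{\pi^k}\|_\infty\le\gamma E_t+C(\epsilon+L\kappa\alpha).$$

Unroll (4) over this window. The initial value has weight at most $e^{-c\beta\epsilon L}\le1/K$. On the two events above, for $k\ge L$,

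$$E_k\le\gamma\max_{k-L\le t<k}E_t+C\big(K^{-1}+\epsilon+\sqrt{\beta\iota_K}+L\kappa\alpha\big).$$

Induction on $\lfloor k/L\rfloor$, starting from $E_k\le1/(1-\gamma)$, proves the claim. ∎

## D Proof of Technical Lemmas

### D.1 Proof of Lemma 1

Let $\mathcal F$ be any set containing an action at every state. Let $L_{\mathcal F}$ be the space of solutions of the homogeneous flow equations that are supported on $\mathcal F$. It has dimension $|\mathcal F|-|\mathcal S|$. Outside a null set of $(r,\ell,u)$, the following holds for each of the finitely many pairs $(\mathcal F,\mathcal I)$.

1. The functionals $\{r_i\}_{i\in\mathcal I}$ have the largest possible rank on $L_{\mathcal F}$. If $\mathcal I\ne[N]$, this remains true after adjoining $\sum_{j\notin\mathcal I}r_j$.
2. If $|\mathcal I|>\dim L_{\mathcal F}$, no occupancy measure supported on $\mathcal F$ meets a bound of every task in $\mathcal I$ with equality.

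A solvable linear program has a strictly complementary primal-dual solution (Goldman and Tucker, 1956). This gives Assumption 1(a) and (b) for large $B$. Property 2 gives $|\mathcal I|\le\dim L_{\mathcal F}$, so the $r_i$ with $i\in\mathcal I$ are independent on $L_{\mathcal F}$.

On $L_{\mathcal F}$, the functionals $r_i$ and $A_i^\star$ agree. Hence $G$ is nonsingular, and $\sum_iw_i(y^\star)r_i$ vanishes on $L_{\mathcal F}$.

If $\mathcal I=[N]$, independence forces $w(y^\star)=0$. Then every $\nu_i^\star$ is positive and the value is $\frac1N\sum_iu_i$, which we excluded. So $\mathcal I\ne[N]$. Since $w_j(y^\star)=1/N$ outside $\mathcal I$, the enlarged family in property 1 is dependent. Thus $\dim L_{\mathcal F}<|\mathcal I|+1$, which proves Assumption 1(c). ∎

### D.2 Proof of Lemma 2

Let $t=(t_j)$ and $\psi=(\mathbf 1-(I-W)t)/N$. First-step analysis gives $\psi_j=0$ outside $\mathcal I$. On $\mathcal I$, $\psi_i=(1+(Wt)_i)/N>0$. The entries of $\psi$ sum to one.

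Moreover $Z\psi=(H\mathbf 1-t)/N$, which equals $H/N$ on $\mathcal I$. So $\psi^\top Z\psi=H/N$.

Every vector supported on $\mathcal I$ has the form $b\psi+\psi'$, where $b\in\mathbb R$ and $\psi'$ is supported on $\mathcal I$ with zero sum. At this vector, the quadratic form of $Z-\tau'J$ equals

$$\frac{b^2(H-\tau')}N+\psi'^\top Z\psi' .$$

Since $Z$ is positive definite on $\mathbf 1^\perp$, the claim follows. ∎

### D.3 Proof of Lemma 3

Let $\mathcal T$ be the space of arrays supported on $\mathcal F$ with zero row sums. Its dimension is $|\mathcal I|$. The map $\mathsf Dp=(\sigma_i\langle p,Q_i^\star\rangle_{\pi^\star})_{i\in\mathcal I}$ sends $\sigma_j\pi^\star A_j^\star\in\mathcal T$ to the $j$-th column of $G$. It is therefore a bijection from $\mathcal T$ to $\mathbb R^{\mathcal I}$.

Set the nonbinding multipliers to zero, and write $f_i=w_i(y)Q_i^{\pi\oplus\alpha e_i}$. Consider the following equations in $\pi\in\pi^\star+\mathcal T$, $y_{\mathcal B}$ and $e$:

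$$\sigma_i\big(V_i(\pi\oplus\alpha e_i)-V_i(\pi^\star)\big)=0\ \ (i\in\mathcal I),\qquad \Big\langle p,\sum_if_i\Big\rangle_{\pi^\star}=0\ \ (p\in\mathcal T),\qquad e=Zf .$$

At $\alpha=0$ they have a solution with $(\pi,y)=(\pi^\star,y^\star)$. The Jacobian there is block triangular, with diagonal blocks $\mathsf D$, $\mathsf D^\top$ and $I$. The implicit function theorem gives a smooth branch of solutions. The equations give the equalities in (a)–(c). The inequalities follow from Assumption 1 by continuity.

For (d), put $p'(s,a)=(\pi-\pi^\circ)(a|s)\,x^\pi(s)/x^\star(s)$. These scaling factors are bounded above and away from zero. By (5), $V_i(\pi)-V_i(\pi^\circ)=\langle p',Q_i^{\pi^\circ}\rangle_{\pi^\star}$.

Consider the linear map that sends an array with zero row sums to these $|\mathcal I|$ inner products and to its entries outside $\mathcal F$. At $\alpha=0$ it is injective, because $\mathsf D$ is. Its smallest singular value is thus at least $c$ for small $\alpha$. Applying it to $p'$ proves (d). ∎
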